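# A First-Step Proof of the Walk-Summability Criterion for Gauss-Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Johnson's theorem that a Gauss-Markov random field is *walk-summable* exactly when its matrix $\bar R$ of absolute partial correlations has spectral radius below one, or equivalently when $I+\bar R$ and $I-\bar R$ are positive definite. Splitting off the first step of a walk gives a recursion for a single vector of walk-sums. Pairing this recursion with the absolute value of an eigenvector proves necessity. Pairing it with the vector itself proves sufficiency. The proof uses no matrix powers, geometric series, diagonalization or Perron-Frobenius theory. It also yields, at no extra cost, the known refinement that definiteness of $I-\bar R$ alone is enough.

## 1 Introduction

A Gauss-Markov random field (GMRF) on a finite set $\mathcal S$ of $n$ sites is specified by a density

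$$p(x)\propto\exp\{-\tfrac12 x'Jx+h'x\}, \tag{1}$$

where the *information matrix* $J$ is symmetric and positive definite. Its *interaction graph* joins distinct sites $s,t$ whenever $J_{st}\ne0$. The edges carry the following weights.

**Definition 1** *The* partial correlation matrix *$R$ has entries*

$$R_{ss}=0,\qquad R_{st}=-\frac{J_{st}}{\sqrt{J_{ss}J_{tt}}}\quad(s\neq t). \tag{2}$$

*The matrix with entries $|R_{st}|$ is denoted by $\bar R$.*

Johnson [Joh02] expressed the covariances of the field as sums over walks in this weighted graph. His main result [Joh02, Proposition 2] determines when these sums converge absolutely. He identifies the absolute sums with the entries of $\sum_l\bar R^l$ and diagonalizes $\bar R$ to obtain scalar geometric series. Malioutov, Johnson and Willsky [MJW06, Proposition 1] also pass through this matrix series, and use the Perron-Frobenius theorem to dispense with the condition on $I+\bar R$.

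Section 2 proves both versions together and compares the argument with earlier ones. Section 3 recovers the covariance formula, also without the matrix series.

Throughout, $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are entrywise, and $M\succ0$ means that $M$ is positive definite. The *spectral radius* $\varrho(M)$ is the largest modulus of an eigenvalue of $M$.

## 2 First-Step Characterization of Walk-Summable GMRFs

This section recalls the definition of walk-summability, then states and proves the criterion. The only properties of $\bar R$ that are used are symmetry and nonnegativity. In particular, the graph need not be connected.

### 2.1 Walk Sums

**Definition 2** *A* walk *of length $l\ge0$ is a sequence of sites $w=(w_0,\dots,w_l)$ in which each site is adjacent to the next. Its* walk-product *is*

$$\rho(w)=R_{w_0w_1}\cdots R_{w_{l-1}w_l}, \tag{3}$$

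*with $\rho(w)=1$ when $l=0$. The* absolute walk-sum *of a set $\mathcal W$ of walks is*

$$\bar\rho(\mathcal W)=\sum_{w\in\mathcal W}|\rho(w)|\in[0,\infty]. \tag{4}$$

The terms in (4) are nonnegative, so every ordering gives the same value, namely the supremum of the finite subsums. Write $\mathcal W_{s\to t}$ for the set of all walks from $s$ to $t$.

**Definition 3** *A GMRF is* walk-summable *if $\bar\rho(\mathcal W_{s\to t})<\infty$ for every pair of sites $s,t$.*

One fact from linear algebra is needed, Rayleigh's principle.

**Lemma 1** *Every real symmetric matrix $M$ has a real eigenvalue $m$ such that $z'Mz\ge m\|z\|^2$ for all real $z$, with equality at some unit vector.*

*Proof.* Let $m$ be the minimum of $z'Mz$ on the unit sphere, attained at $x$. The function $z'Mz-m\|z\|^2$ is nonnegative everywhere and vanishes at $x$. Its gradient there, $2(Mx-mx)$, is therefore zero. □

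### 2.2 Truncated Walk Sums

Johnson's theorem is the equivalence of (i), (ii) and (iii) below. Condition (iv) is the refinement from [MJW06].

**Proposition 1** *For any GMRF, the following are equivalent.*

*(i) The field is walk-summable.*

*(ii) $\varrho(\bar R)<1$.*

*(iii) $I+\bar R\succ0$ and $I-\bar R\succ0$.*

*(iv) $I-\bar R\succ0$.*

*Proof.* Let $u^{(L)}_s$ be the absolute walk-sum of the finitely many walks that start at $s$ and have length at most $L$. As $L\to\infty$, it increases to $\sum_t\bar\rho(\mathcal W_{s\to t})$. Thus (i) says exactly that the nonnegative vectors $u^{(L)}$ are bounded.

A walk from $s$ either has length zero, or splits uniquely into a step to a neighbor $t$ and a walk from $t$. Hence

$$u^{(L)}\;\le\;u^{(L+1)}\;=\;\mathbf 1+\bar R\,u^{(L)}. \tag{5}$$

*(i) ⇒ (ii).* The vectors $u^{(L)}$ have a finite limit $v\ge\mathbf 1$, and (5) gives $(I-\bar R)v=\mathbf 1$. Let $\bar Rx=\lambda x$ with $x\neq0$, and put $y_s=|x_s|$. The triangle inequality gives $\bar Ry\ge|\lambda|y$. Since $\bar R$ is symmetric,

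$$0\;<\;\mathbf 1'y\;=\;v'(I-\bar R)y\;\le\;(1-|\lambda|)\,v'y. \tag{6}$$

As $v'y>0$, it follows that $|\lambda|<1$.

*(ii) ⇒ (iii).* Apply Lemma 1 to $M=\bar R$ and to $M=-\bar R$. In each case $m>-1$ by (ii), so $I+M\succ0$.

*(iii) ⇒ (iv).* This is immediate.

*(iv) ⇒ (i).* Apply Lemma 1 to $M=I-\bar R$, where $m>0$ by (iv). By (5), each $u=u^{(L)}$ satisfies $(I-\bar R)u\le\mathbf 1$. Using $u\ge0$ and then Cauchy-Schwarz,

$$m\|u\|^2\;\le\;u'(I-\bar R)u\;\le\;u'\mathbf 1\;\le\;\sqrt n\,\|u\|. \tag{7}$$

Hence $\|u^{(L)}\|\le\sqrt n/m$ for every $L$, which proves (i). □

Geometrically, the truncated walk-sums always lie in the set $\{u: u'(I-\bar R)u\le u'\mathbf 1\}$. When $I-\bar R\succ0$, this set is a solid ellipsoid, so they cannot escape to infinity.

### 2.3 Comparison with Power-Series Proofs

The proofs in [Joh02, MJW06] rest on the decay of $\bar R^l$. The shortest version of that approach known to me is the folklore estimate

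$$\varrho(\bar R)^l\;\le\;\mathbf 1'\bar R^l\mathbf 1\;\le\;n\,\varrho(\bar R)^l, \tag{8}$$

summed over $l$. See [Nik06] for relations of this kind between walks and eigenvalues.

Written out, that proof has a counterpart to each ingredient of Section 2.2. It splits off a step to count walks, applies the triangle inequality to an eigenvector for the lower bound, uses Cauchy-Schwarz for the upper bound, and relates eigenvalues to definiteness to reach (iii). It also needs:

1. an induction identifying the entries of $\bar R^l$ with walk-sums;
2. the bound $\|\bar R^lz\|\le\varrho(\bar R)^l\|z\|$, obtained by diagonalizing or by identifying the operator norm with the spectral radius;
3. comparison with a geometric series;
4. a separate argument that $\varrho(\bar R)$ is the largest eigenvalue, if (iv) is wanted.

The theorem is elementary by either route, and the simplification is the removal of these four steps. They can be dropped because walk-summability asks only that an increasing sequence be bounded. Inequality (7) supplies the bound without any rate of decay.

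The individual devices are classical. Recursion (5) is the first-step analysis of Markov chain theory [Nor97, Section 1.3], and a signed form appears in Johnson's treatment of the Gauss-Jacobi algorithm [Joh02, equation (89)]. Bounding the spectral radius by means of a positive vector with $\bar Rv<v$, as in (6), goes back at least to Collatz [Col42] and is standard for M-matrices [BP94, Chapter 6]. The vector $v$ is the landscape function of $I-\bar R$ in the sense of [FMT21]. Inequality (7) is the usual energy estimate for a coercive form [Eva10, Section 6.2].

The contribution here is to apply that energy estimate to the truncated walk-sums, which closes the cycle of implications directly from (iv). I have not seen the criterion proved in this way.

## 3 Covariances of Walk-Summable GMRFs

Johnson uses the matrix series a second time, to evaluate the signed walk-sums [Joh02, Proposition 9]. The first-step decomposition covers this use as well.

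**Proposition 2** *For a walk-summable GMRF, put $K_{st}=\sum_{w\in\mathcal W_{s\to t}}\rho(w)$ and let $D$ be the diagonal part of $J$. Then $K=(I-R)^{-1}$, and the covariance matrix of the field is $D^{-1/2}KD^{-1/2}$.*

*Proof.* The sum defining $K_{st}$ converges absolutely, so its walks of positive length may be grouped by their first step. This gives

$$K_{st}=\delta_{st}+\sum_{r}R_{sr}K_{rt}, \tag{9}$$

that is, $(I-R)K=I$. By (2), $J=D^{1/2}(I-R)D^{1/2}$. The covariance matrix $J^{-1}$ is therefore $D^{-1/2}KD^{-1/2}$. □

## 4 Conclusion

The spectral and definiteness characterizations of walk-summable GMRFs follow from one recursion, (5), and two inner products, (6) and (7). The only spectral input is Rayleigh's principle. The same cycle of implications shows that the condition $I+\bar R\succ0$ is redundant, and the signed form of the recursion gives the walk-sum formula for covariances.
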